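# Sharp Exponents for the Cost of Treating Categorical Predictors as Continuous in Partial Least Squares under a Normal Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial least squares (PLS) regression often enters categorical predictors as numerical codes, and envelope-based partial PLS (EPPLS) conditions on them linearly. Both use these predictors additively. We determine what this costs when $p$ ordinal predictors arise by thresholding a normal factor model with well-conditioned errors, bounded thresholds, and parameters spread over a fixed region. The best additive rule has excess prediction risk $p^{-\omega+o(1)}$. The exponent $\omega<1$ depends only on the set of loadings, and for one factor with loadings in an interval it is an explicit harmonic measure. Neither optimal scoring nor extra categories improve it. We also find the optimal exponent $\alpha>\omega$ for recovering the factors by arbitrary rules, and a computable score that attains it up to an estimation error of $n^{-1+o(1)}$. For loadings between 0.7 and 0.9, $\omega\approx0.22$ and $\alpha=1$. When the factors confound the continuous predictors and $p=n^\zeta$ with $\zeta<1$, linear conditioning is valid for $\zeta>1/(2\omega)$ and invalid for $\zeta<1/(2\omega)$. It thus fails for every such $\zeta$ once all loadings are at least $\sqrt2-1$. Conditioning on the score is valid whenever $\zeta>1/(2\alpha)$, including $p>n$. For one factor with independent errors, we also prove a lower bound for rules with low-order interactions.

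**KEYWORDS:** categorical predictors; envelope model; factor model; harmonic measure; partial least squares

## 1 | INTRODUCTION

Clinical studies describe a patient's condition through long lists of binary and ordinal variables, such as symptoms, comorbidities and graded scales. These variables are often coarse indicators of a few continuous traits, such as frailty or disease severity. They are used to predict biomarkers, and also to adjust the association between biomarkers and continuous measurements.

Partial least squares (PLS) is a natural tool for such data. It estimates a predictor envelope [1], and its predictions can converge at the root-$n$ rate when many continuous predictors carry information about the response [2]. Categorical predictors are usually given numerical codes and handled in the same way, which is known to cause bias [3]. This concern led Park et al. (2022) [4] to envelope-based partial PLS (EPPLS), which conditions on the categorical predictors through a linear working model. Their theory keeps the number of predictors fixed, and so does the recent theory of groupwise predictor envelopes [5].

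How much is lost by treating categories as continuous, and does linear conditioning recover it? Simulations for factor analysis suggest that the loss is often small with five or more categories [6]. On the other hand, nonlinear item response curves create spurious factors [7], and the merits of sum scores remain under debate [8,9]. In linear factor models, regression on a growing number of indicators removes confounding in the limit [10], although adjustment for a moderate number can be invalid [11]. Inference with estimated factors is available for linear [12] and generalized [13] factor models. To our knowledge, this literature gives no rate for the *best* weighting and scoring of many categorical indicators. It therefore leaves open whether the loss belongs to particular algorithms or to the practice itself.

This article answers both questions for the thresholded normal factor model. PLS, principal component regression, optimal scaling and EPPLS all produce rules that are additive in the categorical predictors. When the loadings and thresholds fill a fixed bounded region, we find the exact exponent of the best additive rule and the strictly larger exponent of the best unrestricted rule. We then locate the growth rate of $p$ at which linear conditioning becomes valid, and give a version of EPPLS that is valid with far fewer predictors.

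The main step identifies additive prediction with analytic continuation from the set of loadings to the loading zero. Power laws for analytic continuation are well known [14,15], and complex-analytic duality has been used for other statistical problems [16]. Conditioning on estimated factors is also an established idea [12,13]. Our contributions are the reduction, the two exponents, the bound for interactions and the threshold for inference.

Section 2 recalls EPPLS. Section 3 studies additive rules and interactions, and Section 4 constructs the optimal score. Section 5 treats inference and order determination, and Section 6 discusses limitations. All proofs are in the Supporting Information.

## 2 | REVIEW OF ENVELOPE-BASED PARTIAL PLS

Let $Y\in\mathbb R^r$ be the response, $X_1\in\mathbb R^{p_1}$ the continuous predictors and $X_2\in\mathbb R^{p}$ the categorical predictors. EPPLS [4] assumes that $Y$ has a linear regression on $(X_1,X_2)$ and that $X_1$ has a linear regression on $X_2$. The columns of $\beta_1$, the coefficient of $X_1$, lie in a $d$-dimensional reducing subspace of $\operatorname{cov}(X_1\mid X_2)$.

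Given $n$ independent observations, let $\mathbb D$ be a design matrix that contains an intercept and is built from the categorical data. Let $Q$ project onto the orthogonal complement of its columns, and put

$$
S=\frac1n(\mathbb X_1,\mathbb Y)^TQ(\mathbb X_1,\mathbb Y)=\begin{pmatrix}S_{11}&S_{1Y}\\ S_{Y1}&S_{YY}\end{pmatrix},\tag{1}
$$

where $\mathbb X_1$ and $\mathbb Y$ are the data matrices. Each $p_1\times d$ matrix $G$ with orthonormal columns gives an estimator $\hat\beta_G=G(G^TS_{11}G)^{-1}G^TS_{1Y}$. Ordinary least squares (OLS) takes $G=I$. Partial SIMPLS (PPLS) builds $\operatorname{span}(G)$ sequentially, starting from the leading left singular vector of $S_{1Y}$. EPPLS minimizes

$$
\ell_d(G)=\log|G^TS_{11}G|+\log|G^TS_{11}^{-1}G|+\log|S_{YY}-S_{Y1}\hat\beta_G|,\tag{2}
$$

which is the objective in [4] after a determinant identity. BIC selects the $d$ that minimizes $n\min_G\ell_d(G)+dr\log n$, with $\ell_0=\log|S_{YY}|$. All these procedures depend on the data only through $S$.

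## 3 | ADDITIVE USE OF CATEGORICAL PREDICTORS

### 3.1 | Formulation

We write $|\cdot|$ for the Euclidean norm of a vector, and $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $F\sim N(0,I_q)$ be a latent vector and let $U\sim N(0,R)$ be independent of $F$, where $R$ is a $p\times p$ correlation matrix. The categorical predictors are

$$
X_{2j}=\sum_{l=1}^L1(Z_j>\tau_{jl}),\qquad Z_j=\lambda_j^TF+(1-|\lambda_j|^2)^{1/2}U_j,\qquad j=1,\dots,p.\tag{3}
$$

The remaining variables follow the regressions of Section 2 with $F$ in place of $X_2$:

$$
X_1=\mu_1+\gamma^TF+e,\qquad Y=\mu_Y+\beta_1^T(X_1-\mu_1)+\beta_2^TF+\epsilon.\tag{4}
$$

The errors $e$ and $\epsilon$ are centered normal vectors with positive definite covariance matrices $\Sigma_e$ and $\Sigma_\epsilon$. They are independent of each other and of $(F,U)$. Any envelope structure may be imposed on $(\beta_1,\Sigma_e)$. We let $p\to\infty$ with $q$, $L$ and the parameters of (4) fixed.

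The loadings $\lambda_j$ belong to a fixed compact set $\mathcal K\subset\mathbb R^q$. Let $a$ and $b$ be the minimum and maximum of $|\lambda|^2$ on $\mathcal K$, and assume $0<a<b<1$ throughout. We use three conditions.

**(C1)** The eigenvalues of $R$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

**(C2)** Each $\tau_j=(\tau_{j1},\dots,\tau_{jL})$ lies in $\mathcal T$, a fixed product of $L$ disjoint compact intervals of positive length, listed in increasing order.

**(C3)** The set $\mathcal K$ is a union of convex sets, each containing a ball of a fixed positive radius. For some $c>0$ and all large $p$, every ball of radius $s\ge(\log p)^{-3}$ inside $\mathcal K\times\mathcal T$ contains at least $cs^{q+L}p$ of the points $(\lambda_j,\tau_j)$.

Condition (C1) allows the predictors to be dependent given $F$. Condition (C3) allows $\mathcal K$ to be a box or a spherical shell. Its second part holds almost surely if the $(\lambda_j,\tau_j)$ are drawn independently from a density bounded away from zero on $\mathcal K\times\mathcal T$.

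A function $m(X_2)=\sum_jm_j(X_{2j})$ with arbitrary $m_j$ is called *additive*. Define $q\times q$ matrices by

$$
v^TMv=\min_mE\{v^TF-m(X_2)\}^2,\qquad v\in\mathbb R^q.\tag{5}
$$

We write $M_{\rm lin}$, $M_{\rm add}$ and $M_{\rm opt}$ when $m$ ranges over affine functions of the integer codes, additive functions and all functions, respectively. Then $M_{\rm opt}\preceq M_{\rm add}\preceq M_{\rm lin}$. If the continuous variables $Z_j$ were observed, the best rule would be linear, with error of order $1/p$ under (C1) and (C3).

### 3.2 | Theoretical Properties

Let $\mathbb B$ be the closed unit ball of $\mathbb C^q$, and let $\|g\|_{\mathcal K}$ and $\|g\|_{\mathbb B}$ denote supremum norms. Define $\omega=\omega(\mathcal K)$ as the largest number in $[0,1]$ such that

$$
|g(0)|\le\|g\|_{\mathcal K}^{\,\omega}\,\|g\|_{\mathbb B}^{\,1-\omega}\quad\text{for every even polynomial }g\text{ on }\mathbb C^q,\tag{6}
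$$

with $0^0=1$. It measures how well the values of an analytic function at the available loadings determine its value at zero.

**Theorem 1.**

*(a) Assume (C1). Allow each predictor any finite number of thresholds, subject to $\max_{j,l}|\tau_{jl}|=o(\sqrt{\log p})$. Then the smallest eigenvalue of $M_{\rm add}$ is at least $p^{-\omega-o(1)}$.*

*(b) Under (C1)–(C3), every eigenvalue of $M_{\rm lin}$ and of $M_{\rm add}$ equals $p^{-\omega+o(1)}$.*

Theorem 1 shows that suitably weighted integer codes already attain the best additive exponent. Dummy coding, optimal scoring and finer categories cannot improve it. The next result evaluates $\omega$.

**Proposition 1.** *Let $k_a=(1-a)/(1+a)$, $k_b=(1-b)/(1+b)$ and $I(y)=\int_0^y\{(1-k_a^2t^2)(1-k_b^2t^2)\}^{-1/2}dt$. Then*

$$
\omega\le\frac{I(1)}{I(1/k_a)}\le\omega_*:=\frac2\pi\arcsin k_a=1-\frac4\pi\arctan\sqrt a.\tag{7}
$$

*The first inequality is an equality if $\mathcal K$ contains a segment $\{tu:\sqrt a\le t\le\sqrt b\}$ with $|u|=1$. Under (C3), $\omega>0$.*

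The ratio in (7) is the harmonic measure of $[a,b]$ in the unit disc, seen from the origin. The bound $\omega_*$ decreases as the weakest loading grows, so more reliable indicators give a smaller bound on the exponent.

For prediction, the *excess risk* of a rule is its mean squared distance from $E(Y\mid X_1,F)$ at a new observation.

**Corollary 1.** *Assume (C1)–(C3) and $\beta_2\ne0$. The smallest excess risk of a linear function of $X_1$ plus an additive function of $X_2$ is $p^{-\omega+o(1)}$.*

This is a lower bound for the fitted rules of OLS, PLS, principal component regression, the predictor envelope, PPLS and EPPLS, whatever the sample size and the number of components.

**Remark 1.** The threshold condition in Theorem 1(a) cannot be weakened to $O(\sqrt{\log p})$. With one factor, a common loading and binary thresholds equally spaced on $[-2\sqrt{\log p},2\sqrt{\log p}]$, a rescaled sum score has error $O(p^{-1}\log p)$. The loss thus comes from the floor and ceiling of the scales, and avoiding it requires categories whose probabilities vanish polynomially in $p$.

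### 3.3 | Interactions

A natural response is to add interactions to the working model. With one factor and independent errors, the rate is still limited by the number of terms.

**Theorem 2.** *Assume $q=1$, $R=I$ and (C2). For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $\mathcal K$ and $\mathcal T$, with the following property. For all $p,J,k\ge1$, if $m$ is a sum of $J$ functions that each involve at most $k$ predictors, then*

$$
E\{F-m(X_2)\}^2\ge c^kJ^{-\omega_*-\varepsilon}.
$$

The terms may be selected from any number of predictors, so sums of shallow trees are included. Adjusting linearly for a collection of such terms and an intercept changes the population coefficient of $X_1$ from $\beta_1$ to

$$
\beta_1+(\Sigma_e+\gamma^TM\gamma)^{-1}\gamma^TM\beta_2,
$$

where $M$ is defined by (5) for their span. Suppose $\gamma\ne0$, $\beta_2\ne0$, $J\le n$ and $k=o(\log n)$. Theorem 2 then makes the bias at least $n^{-\omega_*-o(1)}$. This is of larger order than $n^{-1/2}$ when $\sqrt a>\sqrt2-1$.

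## 4 | SCORE-BASED CONDITIONING

### 4.1 | Estimation

Put $\theta(\lambda)=\lambda/(1-|\lambda|^2)^{1/2}$, $\theta_j=\theta(\lambda_j)$ and $t_{jl}=\tau_{jl}/(1-|\lambda_j|^2)^{1/2}$. Then $\Pr(Z_j>\tau_{jl}\mid F=f)=\Phi(\theta_j^Tf-t_{jl})$. The score uses only the binary variables $B_j=1(X_{2j}\ge1)$ and takes $q$ as known.

1. Compute $\hat\tau_j=-\Phi^{-1}(\bar B_j)$ and the matrix $\hat\Sigma_Z$ of pairwise tetrachoric correlations, with unit diagonal.
2. Let $\hat\Lambda=\hat V\hat D^{1/2}$, where $\hat D$ and $\hat V$ hold the $q$ largest eigenvalues of $\hat\Sigma_Z$ and their eigenvectors. From its rows $\hat\lambda_j^T$, compute $\hat\theta_j=\theta(\hat\lambda_j)$ and $\hat t_j=\hat\tau_j/(1-|\hat\lambda_j|^2)^{1/2}$.
3. For each subject, let $\hat F$ minimize the convex function

$$
\mathcal Q(f)=\frac1p\sum_{j=1}^p\{\Psi(\hat\theta_j^Tf-\hat t_j)-B_j\hat\theta_j^Tf\},\qquad\Psi(x)=x\Phi(x)+\phi(x),\tag{8}
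$$

over $|f|\le\log p$. If a step is undefined, set $\hat F=0$.

*Score-based EPPLS* applies (1) and (2) with the design whose rows are $(1,\hat F_i^T)$. It uses $q+1$ degrees of freedom however large $p$ is.

### 4.2 | Theoretical Properties

Define

$$
A=\max_{|u|=1}\min_{\lambda\in\mathcal K}\{\theta(\lambda)^Tu\}^2,\qquad\alpha=1/\max(1,A).
$$

We always have $A\le a/(1-a)$, with equality for $q=1$. In particular, $\alpha=1$ whenever $a\le1/2$.

**Theorem 3.** *Assume (C1)–(C3).*

*(a) Every eigenvalue of $M_{\rm opt}$ equals $p^{-\alpha+o(1)}$, and $\alpha>\omega_*\ge\omega$.*

*(b) Let $p=n^{\zeta+o(1)}$ with $0<\zeta<\infty$. There is an orthogonal matrix $O$, depending on the sample, such that*

$$
E|O\hat F-F|^2\le p^{-\alpha+o(1)}+n^{-1+o(1)}
$$

*both for sampled subjects and for a new subject. For every $\varepsilon>0$, the least squares regression of $Y$ on $(1,X_1,\hat F)$ has excess risk $O_P(p^{-\alpha+\varepsilon}+n^{-1+\varepsilon})$.*

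Theorems 1 and 3 separate two losses. Categorization lowers the exponent from 1 to $\alpha$, which is often no loss at all. Additive use of the categories lowers it further to $\omega$, which is always a strict loss. Table 1 gives numerical values.

**TABLE 1** Exponents for one factor with $\mathcal K$ an interval, evaluated from (7) and the definition of $\alpha$.

| Loadings | $\omega$ | $\omega_*$ | $\alpha$ | $1/(2\omega)$ | $1/(2\alpha)$ |
|---|---|---|---|---|---|
| 0.3–0.5 | 0.57 | 0.63 | 1 | 0.87 | 0.50 |
| 0.5–0.7 | 0.38 | 0.41 | 1 | 1.31 | 0.50 |
| 0.7–0.9 | 0.22 | 0.22 | 1 | 2.30 | 0.50 |
| 0.8–0.9 | 0.13 | 0.14 | 0.56 | 3.78 | 0.89 |

## 5 | INFERENCE AND ORDER DETERMINATION

Let $\Sigma_0$ be the covariance matrix of $(X_1,Y)$ given $F$. If we could condition on $(1,F)$, then $nS$ would be Wishart with scale $\Sigma_0$ and $n-q-1$ degrees of freedom. We call a design with $k$ columns *valid* if the total variation distance between the law of $nS$ and the Wishart law with scale $\Sigma_0$ and $n-k$ degrees of freedom tends to zero.

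**Theorem 4.** *Assume (C1)–(C3) and $p=n^{\zeta+o(1)}$ with $0<\zeta<\infty$.*

*(a) The score-based design is valid if $\zeta>1/(2\alpha)$.*

*(b) Let $\zeta<1$, and let the design consist of an intercept and either the integer codes or all the indicators $1(X_{2j}\ge l)$, $1\le l\le L$. This design is valid if $\zeta>1/(2\omega)$.*

*(c) For either design in (b), suppose $\zeta<\min\{1,1/(2\omega)\}$, $\operatorname{rank}(\gamma)=q$ and $\beta_2\neq0$. Then*

$$
\|\hat\beta_{1,\rm OLS}-\beta_1\|=p^{-\omega+o_P(1)},\tag{9}
$$

*and the OLS Wald test rejects the true $\beta_1$ with probability tending to 1. If also $\beta_1=0$, then (9) holds for PPLS and EPPLS with any $d\ge1$, and BIC selects $d\ge1$ with probability tending to 1.*

By part (a), every procedure based on $S$ has the same limiting behavior as if $F$ were observed. In particular, the limiting distribution of the estimator of $\beta_1$ and the consistency of BIC in [4] carry over to score-based EPPLS. This includes $p>n$ and needs no sparsity.

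If $\sqrt a\ge\sqrt2-1\approx0.414$, then (7) gives $\omega\le1/2$, and part (c) covers every $\zeta<1$. Under its confounding assumptions, linear conditioning then reports an association even when none exists. For $\zeta>1$, the linear design has more columns than observations.

## 6 | DISCUSSION

We have found the exponent at which additive methods extract information from many categorical indicators of a normal latent vector. Linear conditioning and numerical coding share this exponent, and a nonlinear score improves it. These findings do not conflict with the results of [4], which assume that the working model holds exactly. That assumption may suit variables such as sex or treatment arm, which are not indicators of a latent trait.

Our statements concern exponents. The constants can depend strongly on the number of categories, and we have not studied by simulation how large $p$ must be before the difference matters. The exponents also rely on normality in (3), and the score requires $q$ to be known. Theorem 2 is only a lower bound, proved for one factor with independent errors. The exact exponent for interactions of a given order, and the exponents for other links, remain open.

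## SUPPORTING INFORMATION

Positive constants $c$ and $C$ do not depend on $p$ or $n$ and may change between lines. The vector $v\in\mathbb R^q$ has unit length, and all bounds are uniform in $v$. We write $\mathrm{He}_k$ for the monic Hermite polynomials and $\|h\|^2=E|h(F)|^2$.

### A | Preliminaries

We use two classical inequalities.

*Two-constants theorem* [17]. Let $u$ be holomorphic in a disc, with $|u|\le M_1$ there and $|u|\le M_0$ on a segment inside it. Then $|u|\le M_0^wM_1^{1-w}$, where $w$ is the harmonic measure of the segment. That is, $w$ is harmonic off the segment, equals 1 on it and vanishes on the circle.

*Markov's inequality* [18]. On a convex body containing a ball of radius $r_0$, a real polynomial $P$ of degree $N$ satisfies $\sup|\nabla P|\le(2N^2/r_0)\sup|P|$.

The first lemma is a known type of bound for additive functions of normal vectors [19].

**Lemma 1.** *Under (C1), every additive $m=\sum_jm_j(X_{2j})$ satisfies*

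$$
\operatorname{var}(m\mid F)\le\kappa\sum_j\operatorname{var}(m_j\mid F),\qquad E\operatorname{var}(m\mid F)\ge\frac{1-b}\kappa\sum_j\operatorname{var}(m_j).
$$

*Proof.* Given $F$, expand $m_j$ in the orthonormal Hermite polynomials of $U_j$, and collect the coefficients of degree $k$ in $c_k\in\mathbb R^p$. Then $\operatorname{var}(m\mid F)=\sum_{k\ge1}c_k^TR^{\circ k}c_k$, where $R^{\circ k}$ is the entrywise power. Schur's product theorem gives $\kappa^{-1}I\preceq R^{\circ k}\preceq\kappa I$. Finally, conditioning on $F$ multiplies the norm of $\mathrm{He}_k(Z_j)$ by $|\lambda_j|^k$ and preserves orthogonality. Hence $\operatorname{var}\{E(m_j\mid F)\}\le b\operatorname{var}(m_j)$. ∎

Both $\operatorname{var}(m)$ and $E(v^TF-m)^2$ are at least $E\operatorname{var}(m\mid F)$.

For a square integrable, possibly complex $h(F)$, write $h=\sum_\nu c_\nu\prod_i\mathrm{He}_{\nu_i}(F_i)$ and put $H_k(z)=\sum_{|\nu|=k}c_\nu z^\nu$, where $|\nu|=\sum_i\nu_i$. These are the homogeneous parts of the Bargmann transform $E\{h\exp(z^TF-z^Tz/2)\}$. Any finite family of homogeneous polynomials arises in this way, and $E(h\,v^TF)=H_1(v)$.

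**Lemma 2.** *We have*

$$
|H_k(z)|\le\|h\|\,|z|^k/\sqrt{k!},\qquad\|h\|^2\le\sum_k(k+q-1)!\,\|H_k\|_{\mathbb B}^2.\tag{10}
$$

*The series $W(z,t)=\sum_{k\ge1}H_k(z)\mathrm{He}_{k-1}(t)$ is holomorphic on $\{|z|<1\}\times\mathbb C$ and is bounded by $C\|h\|$ on each compact subset. If $Eh=0$, then*

$$
E\{h\,1(Z_j>t)\}=\phi(t)W(\lambda_j,t),\qquad E(h\mid Z_j=t)=tW(\lambda_j,t)-\partial_tW(\lambda_j,t).\tag{11}
$$

*Proof.* We have $\|h\|^2=\sum\nu!|c_\nu|^2$. The first bound follows from the Cauchy–Schwarz inequality and the multinomial theorem. The second holds because the monomials are orthogonal on the unit sphere of $\mathbb C^q$, with mean squares $(q-1)!\,\nu!/(|\nu|+q-1)!$.

Cauchy's estimate for $x\mapsto e^{tx-x^2/2}$ on $|x|=\sqrt k$ gives $|\mathrm{He}_k(t)|\le Ck^{1/4}\sqrt{k!}\,e^{\sqrt k|t|}$ for $k\ge1$. The $k$th term of $W$ is therefore at most $C\|h\||z|^ke^{\sqrt k|t|}$.

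Finally, $E(he^{xZ_j-x^2/2})=\sum_kx^kH_k(\lambda_j)$, so $E(h\mid Z_j=t)=\sum_kH_k(\lambda_j)\mathrm{He}_k(t)$. The identity $(\phi\,\mathrm{He}_{k-1})'=-\phi\,\mathrm{He}_k$ gives (11). ∎

### B | Proofs of Theorem 1, Corollary 1 and Remark 1

**Lower bound.** We construct a function $h(F)$ that is correlated with $v^TF$ but almost uncorrelated with every function of a single predictor.

Fix $\omega'\in(\omega,1)$. This is possible by (7), which is proved independently in Section C. By the definition of $\omega$, after multiplying by a constant, there is an even polynomial $g$ with

$$
\|g\|_{\mathbb B}\le1,\qquad\|g\|_{\mathcal K}^{\omega'}<g(0)<1.
$$

Put $s=g(0)^{1/\omega'}$. Since $g$ is even, $g(\sqrt x\lambda)$ is a polynomial in $x$. By continuity there is $\delta>0$ such that $|g(\sqrt x\lambda)|\le s$ for all $\lambda\in\mathcal K$ and complex $x$ with $|x-1|\le\delta$.

Let $N=\lceil\log p/\{2\log(1/s)\}\rceil$, so that $s^N\le p^{-1/2}$ and $g(0)^N\ge cp^{-\omega'/2}$. Split $g^N=\sum_iG_{2i}$ into homogeneous parts. Cauchy's estimate gives $\|G_{2i}\|_{\mathbb B}\le1$. Define $h$ by

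$$
H_{2i}=0,\qquad H_{2i+1}(z)=(v^Tz)\,G_{2i}(z)/\mathrm{He}_{2i}(0).
$$

We have $|\mathrm{He}_{2i}(0)|=(2i-1)!!$ and $(2i)!\le(2i+1)\{(2i-1)!!\}^2$. Thus (10) gives

$$
Eh=0,\qquad E(h\,v^TF)=g(0)^N,\qquad\|h\|^2\le CN^{q+2}.\tag{12}
$$

The explicit formula for Hermite polynomials reads

$$
\frac{\mathrm{He}_{2i}(t)}{\mathrm{He}_{2i}(0)}=\sum_{l=0}^i\binom il\frac{(-t^2)^l}{(2l-1)!!},
$$

where $(-1)!!=1$. Therefore

$$
W(\lambda,t)=(v^T\lambda)\sum_l\frac{(-t^2)^l}{(2l-1)!!}\sum_i\binom ilG_{2i}(\lambda).
$$

The inner sum is the $l$th Taylor coefficient at $x=1$ of $\sum_ix^iG_{2i}(\lambda)=g(\sqrt x\lambda)^N$. For $\lambda\in\mathcal K$ its modulus is at most $s^N\delta^{-l}$. Since $(2l-1)!!\ge l!$,

$$
|W(\lambda,t)|\le p^{-1/2}e^{|t|^2/\delta},\qquad\lambda\in\mathcal K,\ t\in\mathbb C.
$$

Let $T=\max_{j,l}|\tau_{jl}|$ and $\rho=(T+1)e^{(T+1)^2/\delta}p^{-1/2}$. By assumption, $\rho=p^{-1/2+o(1)}$. Equation (11) and Cauchy's estimate for $\partial_tW$ give $|E(h\mid Z_j=t)|\le\rho$ for $|t|\le T$. Since $\phi(T)/\{1-\Phi(T)\}\le T+1$ and $Eh=0$, they also give $|E(h\mid Z_j>T)|\le\rho$ and $|E(h\mid Z_j<-T)|\le\rho$. The variable $X_{2j}$ is constant on each of these two tails, so

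$$
|E(h\mid X_{2j})|\le\rho.
$$

Now let $m$ be additive and $\Delta^2=E(v^TF-m)^2$. By (12) and Lemma 1,

$$
cp^{-\omega'/2}\le|E\{h(v^TF-m)\}|+|E(hm)|\le\|h\|\Delta+\rho\sum_j\operatorname{var}(m_j)^{1/2}\le(\|h\|+C\sqrt p\,\rho)\Delta.
$$

The factor multiplying $\Delta$ is $p^{o(1)}$. Letting $\omega'\downarrow\omega$ proves (a).

**Upper bound.** It remains to bound $M_{\rm lin}$ from above under (C1)–(C3).

*Step 1: duality.* Put $\psi_j=E(X_{2j}\mid F)-EX_{2j}$. Let $w$ minimize $\|v^TF-\sum_jw_j\psi_j\|^2+|w|^2$, and call the minimum $\Delta^2>0$. Lemma 1 gives $v^TM_{\rm lin}v\le\kappa L^2\Delta^2$.

Set $h=(v^TF-\sum_jw_j\psi_j)/\Delta$. The normal equations say $w_j=\Delta E(h\psi_j)$. Consequently $h$ is real and

$$
Eh=0,\qquad\|h\|^2+\sum_j\{E(h\psi_j)\}^2=1,\qquad H_1(v)=\Delta.
$$

Define $\Upsilon(z,\tau)=\sum_{l}\phi(\tau_l)W(z,\tau_l)$. By (11), $\sum_j\Upsilon(\lambda_j,\tau_j)^2\le1$.

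*Step 2: a uniform bound.* Fix $\xi_0\in(1,b^{-1/2})$. For $x\in\mathcal K\times\mathcal T$, Lemma 2 shows that $\xi\mapsto\Upsilon(\xi x)$ is holomorphic and uniformly bounded on $|\xi|\le\xi_0$. Take $N=\lceil C_0\log p\rceil$ with $C_0$ large. The Taylor polynomial $\Upsilon_N$ of degree $N$ at the origin then differs from $\Upsilon$ by at most $1/p$ on $\mathcal K\times\mathcal T$.

Let $x^*$ maximize $|\Upsilon_N|$ on this set. It lies in a convex subset that contains a ball of fixed radius. Shrink that ball toward $x^*$ by a factor $cN^{-2}$. For small $c$, Markov's inequality gives $|\Upsilon_N|\ge|\Upsilon_N(x^*)|/2$ on the shrunken ball. By (C3), that ball contains at least $cN^{-2(q+L)}p$ of the points $(\lambda_j,\tau_j)$. Step 1 now implies

$$
\sup_{\mathcal K\times\mathcal T}|\Upsilon|\le CN^{q+L}p^{-1/2}=p^{-1/2+o(1)}.
$$

*Step 3: moving the thresholds to zero.* Suppose that entire functions of one variable are uniformly bounded on compact sets and are at most $p^{-1/2+o(1)}$ in modulus on a fixed interval. Then they are at most $p^{-1/2+o(1)}$ at zero. This follows from the two-constants theorem, because the harmonic measure of the interval at zero tends to 1 as the radius of the disc grows.

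Apply this to each of the $L$ coordinates of $\tau$ in turn. Since $\Upsilon(\lambda,0)=L\phi(0)W(\lambda,0)$, we obtain $\sup_{\lambda\in\mathcal K}|W(\lambda,0)|\le p^{-1/2+o(1)}$.

*Step 4: continuation to the origin.* The polynomial $P(z)=\sum_{k=1}^NH_k(z)\mathrm{He}_{k-1}(0)$ is odd. By (10), the $k$th term of $W(z,0)$ is at most $|z|^k$ in modulus. Hence $\|P\|_{\mathcal K}\le p^{-1/2+o(1)}$ for large $C_0$, and $|P|\le3N$ on $|z|\le1+1/N$.

The polynomial $g=v^T\nabla P$ is even, and $g(0)=H_1(v)=\Delta$. Markov's inequality gives $\|g\|_{\mathcal K}\le p^{-1/2+o(1)}$, and Cauchy's estimate gives $\|g\|_{\mathbb B}\le3N^2$. By (6), $\Delta\le p^{-\omega/2+o(1)}$. Together with (a), this proves (b). ∎

**Proof of Corollary 1.** Write the coefficient of $X_1$ as $\beta_1-\Xi$. After optimizing the additive part, the excess risk is

$$
\operatorname{tr}\{\Xi^T\Sigma_e\Xi+(\gamma\Xi+\beta_2)^TM_{\rm add}(\gamma\Xi+\beta_2)\}.
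$$

Its minimum over $\Xi$ is $\operatorname{tr}\{\beta_2^T(M_{\rm add}^{-1}+\gamma\Sigma_e^{-1}\gamma^T)^{-1}\beta_2\}$. Now apply Theorem 1. ∎

**Proof of Remark 1.** Let $T=2\sqrt{\log p}$, $\tau_j=-T+2Tj/p$ and $m=(2T/p)\sum_jX_{2j}-T$. The $Z_j$ have the same law given $F$, so $E(m\mid F)=E\{u(Z_1)\mid F\}$, where $u(z)$ is within $2T/p$ of $z$ truncated to $[-T,T]$. The mean squared distance of $E(m\mid F)$ from $\lambda F$ is thus $O(T^2/p^2+e^{-T^2/2})$. Under (C1), Lemma 1 gives $\operatorname{var}(m\mid F)\le\kappa T^2/p$. Hence $m/\lambda$ has the stated error. ∎

### C | Proof of Proposition 1

Let $w$ be the harmonic measure of $[a,b]$ in the unit disc. If $\mathcal K$ contains the stated segment, the two-constants theorem for $x\mapsto g(\sqrt xu)$ gives $\omega\ge w(0)$. Under (C3), $\mathcal K$ contains some radial segment of positive length, and the same argument gives $\omega>0$.

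For the reverse inequality, note that $w$ is superharmonic in the disc and vanishes on the circle. The Riesz decomposition [17] gives

$$
w(x)=\int\log\left|\frac{1-tx}{x-t}\right|d\nu(t)
$$

for a finite positive measure $\nu$ on $[a,b]$. Approximate $\nu$ weakly by measures with $k$ atoms $t_1,\dots,t_k\in[a,b]$ of equal mass, and call their potentials $w_k$. Then $w_k(0)\to w(0)$. Since the kernel is nonnegative and lower semicontinuous, $\liminf_k\min_{[a,b]}w_k\ge1$.

For $B(x)=\prod_i(x-t_i)/(1-t_ix)$, the function $-\log|B|$ is a positive multiple of $w_k$. The function $B(z^Tz)$ is bounded by 1 on $\mathbb B$ and is a uniform limit there of even polynomials. So (6) applies to it and gives $\omega\le w_k(0)/\min_{[a,b]}w_k$. Hence $\omega\le w(0)$.

The map $y=(1+x)/(1-x)$ sends the disc to the right half-plane, $0$ to $1$, and $[a,b]$ to $[1/k_a,1/k_b]$. The Schwarz–Christoffel integral $I$ maps the first quadrant onto a rectangle. It sends the positive imaginary axis to the left side and $[1/k_a,1/k_b]$ to the right side. By reflection in the real axis, $w=\operatorname{Re}I(y)/I(1/k_a)$, so $w(0)=I(1)/I(1/k_a)$.

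Removing the increasing weight $(1-k_b^2t^2)^{-1/2}$ from both integrals can only increase this ratio. Doing so gives $(2/\pi)\arcsin k_a=\omega_*$. ∎

### D | Proof of Theorem 2

Here constants are also independent of $J$, $k$ and $m$. Let $\Delta^2=E(F-m)^2$. We may assume $0<\Delta\le1$. Recall that $\theta_j^2\ge A=a/(1-a)$.

*Step 1: the size of the terms.* Since $E\operatorname{var}(m\mid F)\le\Delta^2$, some $f_0\in[-1,1]$ has $\operatorname{var}(m\mid F=f_0)\le2\Delta^2$. Given $F=f_0$, the predictors are independent and every category has probability at least $c$.

The Hoeffding decomposition under this product law writes $m$ as a constant plus at most $2^kJ$ orthogonal terms $m_I$, each involving a set $I$ of at most $k$ predictors. Each term satisfies $\max|m_I|^2\le c^{-k}E(m_I^2\mid F=f_0)$. By the Cauchy–Schwarz inequality,

$$
\sum_I\max|m_I|\le C^k\sqrt J\,\Delta.
$$

*Step 2: decay in a sector.* The function $\mu(f)=E(m\mid F=f)$ is a polynomial in the functions $\Phi(\theta_jf-t_{jl})$, so it is entire. Fix a small $\delta>0$, on which constants may now depend. Let $f=\sqrt{2x}$ with $|\arg x|\le\pi/2-\delta$. In this sector $\operatorname{Re}x\ge|x|\sin\delta$, and so

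$$
|\phi(\theta_jf-t_{jl})|\le Ce^{-(A-\delta)\operatorname{Re}x}.
$$

Integration along rays gives $|\Phi(\theta_jf-t_{jl})|\le C$. Differentiate each $E(m_I\mid F=f)$ by the product rule and use Step 1. This gives

$$
|\mu'(\sqrt{2x})|\le Ve^{-(A-\delta)\operatorname{Re}x},\qquad V=C^k\sqrt J\,\Delta.\tag{13}
$$

*Step 3: a Laplace transform.* Define

$$
u(s)=s\int_0^\infty\mu'(\sqrt{2x})e^{-sx}dx-1.
$$

Then $u(0)=-1$. By (13), we can rotate the ray of integration to any angle $\chi$ with $|\chi|\le\pi/2-\delta$. This extends $u$ holomorphically to $|\arg(s+A-\delta)|<\pi-\delta$.

If $|\arg(s+A-2\delta)|\le\pi-2\delta$, some such $\chi$ has

$$
\operatorname{Re}\{(s+A-\delta)e^{i\chi}\}\ge(\delta+|s+A-2\delta|)\sin\delta.
$$

Hence $|u(s)|\le C(1+V)$ in this smaller sector.

On the line $\operatorname{Re}s=1/2+\delta$, integration by parts gives

$$
u(s)=-s\int_0^\infty\{\mu(f)-f\}(1-sf^2)e^{-sf^2/2}df.
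$$

Since $E\{\mu(F)-F\}^2\le\Delta^2$, the Cauchy–Schwarz inequality gives $|u(s)|\le C|s|^2\Delta$ on that line.

*Step 4: the maximum principle.* Let $\Omega$ be the part of the smaller sector to the left of the line. The map $y=(1+2\delta-2s)/(1+2A-2\delta)$ sends $\Omega$ to the right half-plane with the wedge $|\arg(y-1)|<2\delta$ removed. Put

$$
w_\delta(s)=\frac{\operatorname{Re}\arcsin y}{\pi/2-2\delta}.
$$

This function is bounded and harmonic in $\Omega$ and vanishes on the line. It is at least 1 on the sides of the wedge. Indeed, $\{\operatorname{Re}\arccos y\le2\delta\}$ is a convex set that contains 1 and is bounded by a hyperbola with asymptotic directions $\pm2\delta$, so it contains the wedge.

The function $u(s)/(s-2)^2$ is bounded and holomorphic in $\Omega$. The maximum principle for subharmonic functions that are bounded above gives

$$
\log\left|\frac{u(s)}{(s-2)^2}\right|\le C+\{1-w_\delta(s)\}\log\Delta+w_\delta(s)\log(1+V).
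$$

As $\delta\to0$, $w_\delta(0)\to(2/\pi)\arcsin\{1/(1+2A)\}=\omega_*$. Choose $\delta$ so that $w_0=w_\delta(0)<\min(1,\omega_*+\varepsilon)$. Taking $s=0$ gives $1\le C\Delta^{1-w_0}(1+V)^{w_0}$.

If $V\le1$, then $\Delta\ge c$. Otherwise $1\le C^k\Delta J^{w_0/2}$. Either case proves the theorem. ∎

### E | Proof of Theorem 3

First, $\alpha\ge\min\{1,(1-a)/a\}>k_a\ge\omega_*$.

**Lower bound.** Let $\Theta$ have rows $\theta_j^T$. Then

$$
M_{\rm opt}\succeq\operatorname{cov}(F\mid Z)=(I+\Theta^TR^{-1}\Theta)^{-1}\succeq(c/p)I,
$$

which settles the case $A\le1$.

For $A>1$, let $u$ attain the maximum that defines $A$, and put $t=\{(2+\varepsilon)\log p/A\}^{1/2}$. If $|f-tu|\le1$, each $\theta_j^Tf-t_{jl}$ has the sign of $\theta_j^Tu$ and modulus at least $t\sqrt A-C$. Given $F=f$, a union bound shows that, for large $p$, $X_2$ equals one fixed pattern $x^*$ of extreme categories with probability at least $1/2$. Thus any $m$ has

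$$
E(v^TF-m)^2\ge c\int_{|f-tu|\le1}\{v^Tf-m(x^*)\}^2e^{-|f|^2/2}df\ge ce^{-(t+1)^2/2}.
$$

Letting $\varepsilon\downarrow0$ gives the bound $p^{-1/A-o(1)}$.

**Upper bounds.** We use the following consequence of (C3). For each $\eta>0$ there is $c>0$ such that, for large $p$, all $\lambda\in\mathcal K$ and all unit vectors $u$,

$$
\#\{j:|\lambda_j-\lambda|\le\eta,\ |u^T\lambda_j|\ge c\}\ge cp.\tag{14}
$$

To see this, take a convex piece of $\mathcal K$ containing $\lambda$ and shrink its inner ball toward $\lambda$. The resulting ball contains a ball of a quarter of its radius on which $|u^T\cdot|$ is bounded below. In particular, the loading matrix $\Lambda$ satisfies $\Lambda^T\Lambda\succeq cpI$.

*Step 1: the parameters.* Put $\delta=(\log n/n)^{1/2}+p^{-1/2}$. The correlations between distinct $Z_j$ are at most $1-(1-b)/\kappa$ in modulus. The map from two thresholds and a correlation to the two marginal exceedance probabilities and the joint one is smooth and injective, with a nonsingular triangular Jacobian. Its inverse is therefore Lipschitz near the relevant compact set.

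By Hoeffding's inequality, there is an event $\mathcal G$ of probability at least $1-1/n$ on which all estimated thresholds and correlations have error at most $C(\log n/n)^{1/2}$. Write $\hat\Sigma_Z=\Lambda\Lambda^T+\Xi$. Since $\|\operatorname{cov}(Z)-\Lambda\Lambda^T\|\le\kappa$, each row of $\Xi$ has norm at most $C\sqrt p\,\delta$ on $\mathcal G$. Hence $\|\Xi\|\le Cp\delta$.

Weyl's inequality gives $\hat D\succeq cpI$ and $\|\hat\Lambda\hat\Lambda^T-\Lambda\Lambda^T\|\le Cp\delta$. Moreover,

$$
\hat\Lambda=\Lambda H+\Xi\hat V\hat D^{-1/2},\qquad H=\Lambda^T\hat V\hat D^{-1/2},
$$

where $H$ is bounded and the rows of the last term have norm at most $C\delta$. It follows that $\|\Lambda(HH^T-I)\Lambda^T\|\le Cp\delta$, so $H$ is within $C\delta$ of an orthogonal matrix $O$. Set $O=I$ off $\mathcal G$.

Replacing $\hat\theta_j$ by $O\hat\theta_j$ in (8) replaces $\hat F$ by $O\hat F$. After this replacement, on $\mathcal G$,

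$$
\max_j(|\hat\theta_j-\theta_j|+|\hat t_j-t_{j1}|)\le C\delta.
$$

*Step 2: curvature.* Fix $\varepsilon>0$ and define

$$
s(f)=\min_{\lambda\in\mathcal K}|\theta(\lambda)^Tf|,\qquad w(f)=e^{-s(f)^2/2},\qquad w_\pm(f)=w(f)e^{\pm\varepsilon|f|^2}.
$$

Then $w(f)\ge e^{-A|f|^2/2}$. Let $\pi_j=\Phi(\theta_j^Tf-t_{j1})$ and $\hat\pi_j=\Phi(\hat\theta_j^Tf-\hat t_j)$. On $\mathcal G$, for large $n$, $|f|\le\log p$ and $|f'-f|\le1$,

$$
\pi_j(1-\pi_j)\le Cw_+(f),\qquad|\hat\pi_j-\pi_j|\le C\delta w_+(f),\qquad\nabla^2\mathcal Q(f')\succeq cw_-(f)I.\tag{15}
$$

The first two bounds follow from the normal tail bound and the mean value theorem, since $\delta\log p\to0$.

For the third, the Hessian is $p^{-1}\sum_j\phi(\hat\theta_j^Tf'-\hat t_j)\hat\theta_j\hat\theta_j^T$. Apply (14) at a loading that attains $s(f)$. The selected indices have $|u^T\hat\theta_j|\ge c/2$ and $|\hat\theta_j^Tf'-\hat t_j|\le s(f)+C\eta|f|+C$. Taking $\eta$ small relative to $\varepsilon$ gives the bound.

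*Step 3: the score.* Suppose that $\mathcal G$ holds and $|F|\le\log p$, and put $x=\min(1,|\hat F-F|)$. The convex function $\mathcal Q$ is nonincreasing along the segment from $F$ to $\hat F$. Thus (15) gives

$$
cw_-(F)\,x\le|\nabla\mathcal Q(F)|\le\Big|\frac1p\sum_j\theta_j(\pi_j-B_j)\Big|+\frac{C\delta}p\sum_j|\pi_j-B_j|+C\delta w_+(F),
$$

with $\pi_j$ evaluated at $F$. The right side contains no estimated quantity, so it does not matter whether the subject belongs to the sample.

By Lemma 1 and (15), the second moment of the right side given $F$ is at most $C(w_+/p+\delta^2w_+^2)$. Since $x\le1$, for any $\alpha'\in(0,\alpha)$ and on $|F|\le\log p$,

$$
E(x^21_{\mathcal G}\mid F)\le Ce^{4\varepsilon|F|^2}\left[\min\{1,(pw)^{-1}\}+\delta^2\right]\le Ce^{4\varepsilon|F|^2}\left(p^{-\alpha'}e^{\alpha'A|F|^2/2}+\delta^2\right).
$$

Choose $\varepsilon$ with $\alpha'A+8\varepsilon<1$. The last expression then has expectation $O(p^{-\alpha'}+\delta^2)$.

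On $|F|\le\log p$ we have $|\hat F-F|\le2x\log p$. The events $\mathcal G^c$ and $\{|F|>\log p\}$ contribute $O(n^{-1}\log^2p)$ to the mean squared error. Letting $\alpha'\uparrow\alpha$ proves the bound in (b). Steps 2 and 3 with the true parameters and $\delta=0$ prove the upper bound in (a).

Finally, $Y$ is a linear function of $(1,X_1,\hat F)$ plus $\beta_2^T(F-\hat F)+\epsilon$, and $\epsilon$ is independent of the regressors. Their normalized Gram matrix converges in probability to a positive definite matrix. Hence the squared error of the least squares coefficients is $O_P(E|\hat F-F|^2+1/n)$. Markov's inequality for the score error of a new subject gives the prediction bound. ∎

### F | Proof of Theorem 4

Let $\mathbb F$ be the $n\times q$ matrix of latent vectors.

**A criterion for validity.** Suppose that $k=o(n)$, that $\mathbb D$ has full column rank with probability tending to 1, and that $\operatorname{tr}(\mathbb F^TQ\mathbb F)=o_P(\sqrt n)$. We claim that the design is valid.

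Condition on all the $(F_i,U_i)$ and put $\nu=n-k$. After standardizing by $\Sigma_0$, the matrix $nS$ has the law of $(\Xi+N)^T(\Xi+N)$. Here $N$ has $\nu$ rows of independent standard normal entries, and $s=\operatorname{tr}(\Xi\Xi^T)\le C\operatorname{tr}(\mathbb F^TQ\mathbb F)$.

This law is unchanged if $\Xi$ is replaced by $H\Xi$, with $H$ uniform on the orthogonal group. The chi-square divergence of the law of $H\Xi+N$ from that of $N$ is

$$
E\exp\{\operatorname{tr}(H\Xi\Xi^T)\}-1\le E\exp(sH_{11})-1\le e^{s^2/(2\nu)}-1.
$$

The first inequality is Jensen's inequality applied to the spectral decomposition of $\Xi\Xi^T/s$. The second holds because $H_{11}$ is symmetric and its even moments are at most those of $N(0,1/\nu)$. The bound tends to zero in probability, which proves the claim.

**Part (a).** By Theorem 3, $\operatorname{tr}(\mathbb F^TQ\mathbb F)\le\sum_i|F_i-O\hat F_i|^2=o_P(\sqrt n)$. The normalized Gram matrix of $(1,O\hat F)$ tends to the identity, so the criterion applies.

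**Part (b).** Let $D$ be a row of the design, with its nonconstant entries centered at their expectations. Centering does not change $Q$. We have $|D|^2\le Cp$, and Lemma 1 and (C2) give $E(DD^T)\succeq cI$. The matrix Chernoff inequality [20] for these independent bounded rows yields

$$
\Pr\{\lambda_{\min}(\mathbb D^T\mathbb D)\le cn/2\}\le k\exp\{-cn/(8Cp)\}\to0.\tag{16}
$$

Let $M$ be $M_{\rm lin}$ or $M_{\rm add}$, according to the design. Comparison with the population projection gives $E\operatorname{tr}(\mathbb F^TQ\mathbb F)\le n\operatorname{tr}M=n^{1-\zeta\omega+o(1)}$. The criterion applies when $\zeta\omega>1/2$.

**Part (c).** Let $\varrho=v^TF-w^TD$ be the population least squares residual, with variance $\sigma^2=v^TMv$. Lemma 1 and (C2) give $|w|^2\le C\sigma^2$, and hence $(w^TD)^2\le Cp\sigma^2$. Therefore

$$
E\varrho^4\le2E\{\varrho^2(v^TF)^2\}+Cp\sigma^4\le2(3E\varrho^4)^{1/2}+Cp\sigma^4,
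$$

so $E\varrho^4\le C(1+p\sigma^4)$. Since $n\sigma^4\to\infty$ and $p/n\to0$, Chebyshev's inequality gives $\sum_i\varrho_i^2=n\sigma^2\{1+o_P(1)\}$.

Also $E(D\varrho)=0$, so $E|\sum_iD_i\varrho_i|^2\le Cnp\sigma^2$. By (16), the projection of $(\varrho_1,\dots,\varrho_n)$ on the design has squared length $O_P(p\sigma^2)$.

With $\hat M=\mathbb F^TQ\mathbb F/n$, we conclude that $v^T\hat Mv/v^TMv\to1$ in probability for every deterministic sequence $v$. Polarization gives $M^{-1/2}\hat MM^{-1/2}\to I$. By Theorem 1, all eigenvalues of $\hat M$ are $p^{-\omega+o_P(1)}$.

The errors in (4) are independent of $(\mathbb F,Q)$. Hence $S\to\Sigma_0$ in probability and

$$
S_{1Y}-S_{11}\beta_1=\gamma^T\hat M\beta_2+O_P(n^{-1/2}).
$$

Since $\gamma^T$ is injective and $\beta_2\ne0$, the first term has norm $p^{-\omega+o_P(1)}$ and dominates the second. This proves (9). The estimated covariance matrix of the OLS estimator is $O_P(1/n)$, so the Wald statistic diverges.

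Now let $\beta_1=0$ and $x=\|S_{1Y}\|=p^{-\omega+o_P(1)}$. With probability tending to 1, uniformly in $G$, the norm $\|\hat\beta_G\|$ is comparable to $\|G^TS_{1Y}\|\le x$. The PPLS subspace contains the leading left singular vector of $S_{1Y}$, so (9) holds for PPLS.

In (2), the first two terms have a nonnegative sum, which vanishes when the columns of $G$ are eigenvectors of $S_{11}$. The third term is $\ell_0$ minus a quantity comparable to $\|G^TS_{1Y}\|^2$. Some choice of $d\ge1$ eigenvectors has $\|G^TS_{1Y}\|\ge cx$. The minimizer $\hat G$ therefore satisfies

$$
\ell_0-C\|\hat G^TS_{1Y}\|^2\le\ell_d(\hat G)\le\ell_0-cx^2,
$$

which gives (9) for EPPLS. Finally, $nx^2/\log n\to\infty$ in probability, so BIC prefers $d=1$ to $d=0$ with probability tending to 1. ∎

## References

1. Cook RD, Helland IS, Su Z. Envelopes and partial least squares regression. *Journal of the Royal Statistical Society: Series B* 2013; 75(5): 851–877.
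2. Cook RD, Forzani L. Partial least squares prediction in high-dimensional regression. *The Annals of Statistics* 2019; 47(2): 884–908.
3. Schuberth F, Henseler J, Dijkstra TK. Partial least squares path modeling using ordinal categorical indicators. *Quality & Quantity* 2018; 52(1): 9–35.
4. Park Y, Su Z, Chung D. Envelope-based partial partial least squares with application to cytokine-based biomarker analysis for COVID-19. *Statistics in Medicine* 2022; 41(23): 4578–4592.
5. Osumi S, Okazaki A, Kawano S. Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371, 2026.
6. Rhemtulla M, Brosseau-Liard PÉ, Savalei V. When can categorical variables be treated as continuous? A comparison of robust continuous and categorical SEM estimation methods under suboptimal conditions. *Psychological Methods* 2012; 17(3): 354–373.
7. McDonald RP, Ahlawat KS. Difficulty factors in binary data. *British Journal of Mathematical and Statistical Psychology* 1974; 27(1): 82–99.
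8. Sijtsma K, Ellis JL, Borsboom D. Recognize the value of the sum score, psychometrics' greatest accomplishment. *Psychometrika* 2024; 89(1): 84–117.
9. McNeish D. Practical implications of sum scores being psychometrics' greatest accomplishment. *Psychometrika* 2024; 89(4): 1148–1169.
10. Grimmer J, Knox D, Stewart BM. Naïve regression requires weaker assumptions than factor models to adjust for multiple cause confounding. arXiv:2007.12702, 2020.
11. Feng Y. Causal inference in possibly nonlinear factor models. arXiv:2008.13651, 2020.
12. Bai J, Ng S. Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 2006; 74(4): 1133–1150.
13. Wang F. Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics* 2022; 229(1): 180–200.
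14. Trefethen LN. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 2020; 60: 901–915.
15. Grabovsky Y, Hovsepyan N. Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 2020; 36(3): 035001.
16. Polyanskiy Y, Suresh AT, Wu Y. Sample complexity of population recovery. In: *Proceedings of the Conference on Learning Theory*; 2017.
17. Ransford T. *Potential Theory in the Complex Plane*. Cambridge University Press. 1995.
18. Wilhelmsen DR. A Markov inequality in several dimensions. *Journal of Approximation Theory* 1974; 11(3): 216–220.
19. Guo Z, Zhang CH. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* 2022; 150: 1037–1058.
20. Tropp JA. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 2012; 12(4): 389–434.
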